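# Minimax Posterior Contraction for Compositional Parameters in Darcy's Problem and Other Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bayesian recovery of a compositional parameter in a nonlinear inverse problem. Abraham and Deo obtained a contraction rate for a deep Gaussian process (DGP) prior by raising a regression rate to the exponent of a stability estimate. We construct a prior from independent DGPs whose posterior contracts polynomially faster, provided that the layers are sufficiently smooth. If layer $i$ has smoothness $\alpha_i$ and $t_i$ active variables, the rate is $\max_i n^{-\alpha_i/(2\alpha_i+2\sigma+t_i)}$ up to logarithms, adaptively in the structure. The number $\sigma$ is determined by a one-sided stability estimate, and no smoothing property of the forward map is assumed. Both Darcy's problem and the Schrödinger problem have $\sigma=2$. We prove matching minimax lower bounds in both problems, for structures that we specify.

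## 1. Introduction

A function of many variables can be estimated at a low-dimensional rate if it is a composition of functions with few arguments each. In regression this is achieved by deep neural networks [20] and by deep Gaussian process (DGP) priors [6, 7, 5]. Gaussian process priors cannot achieve it optimally [14].

Abraham and Deo [1] brought these ideas to nonlinear inverse problems. Their leading example is *Darcy's problem*, in which one recovers $\theta$ from noisy point values of the solution of

$$\nabla\cdot(f_\theta\nabla u)=g\ \text{ on }\mathcal O,\qquad u=0\ \text{ on }\partial\mathcal O,\qquad f_\theta=K_{\min}+e^\theta. \tag{1.1}$$

Suppose that layer $i$ of the true parameter has Sobolev smoothness $\alpha_i$ and $t_i$ active variables, and put

$$\varepsilon_n=\max_i n^{-\alpha_i/(2\alpha_i+t_i)}.$$

By [1, Theorems 4.1 and 4.2], up to logarithms, a DGP posterior contracts at rate $\varepsilon_n$ for $u$ and at rate $\varepsilon_n^\zeta$ for $\theta$. The exponent is $\zeta=(\beta-1)/(\beta+1)$ in Darcy's problem and $\zeta=\beta/(\beta+2)$ in the Schrödinger problem, where $\beta\le\min_i(\alpha_i-t_i/2)$ is an integer fixed in the prior. As far as we know, these are still the best published rates for compositional parameters in either problem. The Gaussian theory in [13] and the adaptive results in [17, 15] concern Sobolev balls, and their rates depend on the ambient dimension.

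In both problems we replace $\varepsilon_n^\zeta$ by

$$\max_i n^{-\alpha_i/(2\alpha_i+4+t_i)},$$

and we show that this exponent cannot be improved in general. For the generalised additive model, which is the main example of [1], our results read as follows.

**"Theorem".** *Consider Darcy's problem with $\theta^*(x)=F(g_1(x_1)+\dots+g_d(x_d))$, where $F,g_1,\dots,g_d$ have Sobolev smoothness $\alpha\ge d/2+9$. There is a prior of the form (3.4), using only an upper bound on $\alpha$, such that*

$$E_{\theta^*}\Pi\big(\|\theta-\theta^*\|_{L^2}>(\log n)^5\,n^{-\alpha/(2\alpha+5)}\mid D_n\big)\to0.$$

*For every $d\ge2$ there are a convex domain and a source $g$ for which no estimator converges faster than $n^{-\alpha/(2\alpha+5)}$ uniformly over bounded sets of such parameters.*

This follows from Corollary 4.2 and Theorem 5.1. The exponent obtained in [1] for this model is $\frac{\alpha}{2\alpha+1}\cdot\frac{\beta-1}{\beta+1}$.

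There are two obstacles. First, the usual argument combines a prediction rate with a stability estimate, and it can lose a power of $n$ even when both ingredients are optimal (Remark 5.2). Second, Darcy's problem has no single order of smoothing. An oscillation of $\theta$ at frequency $R$ is damped by $R^{-1}$ if it runs along $\nabla u$, and by $R^{-2}$ if it is orthogonal to $\nabla u$. A frequency band therefore mixes directions of very different statistical difficulty.

We instead split the parameter space into bands adapted to the linearised forward map, and let each band be drawn from its own DGP. The bands come from a descending sequence of eigenvalue problems. The stability estimate alone gives them approximation properties at all relevant smoothness levels simultaneously (Lemma A.3). A hyperprior on the linearisation point makes the prior independent of the data. We then prove that the posterior contracts in each band at that band's own rate.

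Priors with independent blocks appear in [16, 8]. The use of independent spike-and-slab factors to go beyond testing arguments is due to Hoffmann, Rousseau and Schmidt-Hieber [16]. Our prior differs from that of [1] and requires more smoothness; see Section 6.

Section 2 describes the setting and Section 3 the prior. Section 4 gives the contraction rates, Section 5 the lower bounds, and Section 6 some discussion. Proofs are in Appendix A and PDE estimates in Appendix B.

## 2. Setting

### 2.1. Notation

Let $\mathcal O\subset\mathbb R^d$ be a bounded smooth domain. To fix ideas we take $\mathcal O\subset[-1,1]^d$. We write $\|\cdot\|$ for the $L^2$-norm with respect to the uniform law $\mu$ on $\mathcal O$. The Sobolev spaces are $H^s$, the Hölder–Zygmund spaces are $\mathcal C^s$, and $B_M$ is the closed ball of radius $M$ in $C^3(\bar{\mathcal O})$.

Fix an integer $S>d/2+3$. Let $(\varphi_\iota)$ be an orthonormal basis of $L^2$ that is also orthogonal in $H^S(\mathcal O)$, and call $\omega_\iota=\|\varphi_\iota\|_{H^S}^{1/S}$ the frequency of $\varphi_\iota$. By interpolation, we may take $\|h\|_{H^s}^2=\sum_\iota\omega_\iota^{2s}\langle h,\varphi_\iota\rangle^2$ for $0\le s\le S$.

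Let $P_R$ be the $L^2$-projection onto $V_R=\operatorname{span}\{\varphi_\iota:\omega_\iota\le R\}$. The Gagliardo–Nirenberg inequality, the embedding $\mathcal C^b\subset B^b_{2,\infty}$ and real interpolation [21] give

$$\|h\|_{C^j}\lesssim R^{j+d/2}\|h\|\quad(h\in V_R,\ 0\le j\le3), \tag{2.1}$$

$$\|h-P_Rh\|_{H^s}\lesssim R^{s-b}\|h\|_{\mathcal C^b}\quad(0\le s<b<S). \tag{2.2}$$

### 2.2. A general nonlinear inverse problem

Given a forward map $\mathcal G:C^3(\bar{\mathcal O})\to C(\bar{\mathcal O})$, we observe $D_n=(Y_i,X_i)_{i\le n}$, where

$$Y_i=\mathcal G(\theta)(X_i)+\epsilon_i,\qquad X_i\sim\mu,\quad \epsilon_i\sim N(0,1),$$

and all the $X_i,\epsilon_i$ are independent. The law of the data is $P_\theta$. The posterior is $d\Pi(\theta\mid D_n)\propto e^{\ell_n(\theta)}d\Pi(\theta)$, with $\ell_n(\theta)=-\frac12\sum_i(Y_i-\mathcal G(\theta)(X_i))^2$.

We assume that for every $M$ the following conditions hold for all $\theta,\theta',\bar\theta\in B_M$, with a constant $C_M$.

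**Condition 2.1 (Differentiability).** We have

$$\|\mathcal G(\theta)-\mathcal G(\theta')\|_{L^p}\le C_M\|\theta-\theta'\|_{L^p},\qquad p=2,\infty,$$

and there are linear maps $\mathbb I_{\bar\theta}:C^3(\bar{\mathcal O})\to C(\bar{\mathcal O})$ such that

$$\|\mathcal G(\theta)-\mathcal G(\theta')-\mathbb I_{\bar\theta}(\theta-\theta')\|\le C_M\big(\|\theta-\bar\theta\|_\infty+\|\theta'-\bar\theta\|_\infty\big)\|\theta-\theta'\|.$$

**Condition 2.2 (Stability).** For some $k>0$ and $\zeta\in(0,1)$ not depending on $M$, whenever $\theta-\theta'\in H^k$,

$$\|\theta-\theta'\|\le C_M\|\mathcal G(\theta)-\mathcal G(\theta')\|^\zeta\,\|\theta-\theta'\|_{H^k}^{1-\zeta}.$$

Condition 2.1 strengthens the Lipschitz condition of [1]. Condition 2.2 is a homogeneous form of the stability condition there. We call

$$\sigma=k(1-\zeta)/\zeta$$

the *degree of ill-posedness*. Applying the conditions to $\bar\theta+sh$ and $\bar\theta$, and letting $s\to0$, gives

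$$\|\mathbb I_{\bar\theta}h\|_{L^p}\le C_{M+1}\|h\|_{L^p}\ \ (p=2,\infty),\qquad \|h\|\le C_{M+1}\|\mathbb I_{\bar\theta}h\|^\zeta\|h\|_{H^k}^{1-\zeta}. \tag{2.3}$$

### 2.3. Examples

In **Darcy's problem**, $\mathcal G(\theta)$ is the solution of (1.1). Here $K_{\min}>0$, and $g$ is smooth and strictly positive on $\bar{\mathcal O}$.

In the **Schrödinger problem**, $\mathcal G(\theta)$ solves $\frac12\Delta u=e^\theta u$ with given smooth, strictly positive boundary values.

**Lemma 2.3.** *Both forward maps satisfy Conditions 2.1 and 2.2 with $k=2$ and $\zeta=1/2$. Hence $\sigma=2$.*

The proof is in Appendix B. Stability estimates of this shape were obtained by Giordano and Szabó [15, Propositions 3.1 and 3.5], in a framework with prescribed boundary values for the parameter. We need them with arbitrary boundary values.

### 2.4. Compositional functions

A *structure* $\eta=(q,\mathbf d,\mathbf t,\boldsymbol\alpha)$ consists of a depth $q\ge0$, widths $d_i\le d$ with $d_0=d$ and $d_{q+1}=1$, dimensions $1\le t_i\le d_i$, and smoothnesses $\alpha_i>t_i/2$.

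The class $\Theta(\eta,K)$ consists of the restrictions to $\mathcal O$ of the functions $\theta_q\circ\dots\circ\theta_0$ with the following properties.

- The layer $\theta_i=(\theta_{ij})_j$ maps $[-1,1]^{d_i}$ into $[-1,1]^{d_{i+1}}$, or into $\mathbb R$ if $i=q$.
- Each $\theta_{ij}$ depends on $t_i$ of its arguments, and has norm at most $K$ in $H^{\alpha_i}([-1,1]^{t_i})$.

This is the union of the classes in [1] over the choices of active arguments. We do not impose the compact support assumption of [1].

## 3. Spliced Deep Gaussian Process Prior

Fix $T\ge1$, to be thought of as a bound on the intrinsic dimension. Fix a minimal smoothness

$$\beta>\max\Big\{\frac d2+2\sigma+4T,\ \ \frac32(2\sigma+T),\ \ \frac{k}{2\sigma}(2\sigma+T)\Big\}, \tag{3.1}$$

and take $S>\beta$. In both examples, (3.1) reduces to $\beta>d/2+4+4T$.

The prior is defined for large $n$. We put

$$\lambda=\log n,\quad N=n^{1/(2\beta-T)},\quad \delta=\lambda^2N^{T-\beta},\quad \Lambda=n\delta^2=\lambda^4N^T,\quad \rho=\lambda N^\sigma\delta, \tag{3.2}$$

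and write $V=V_N$ and $P=P_N$. Let $M=M_n\to\infty$ so slowly that $M+C_M+C_{M+1}\le\log\log n$.

### 3.1. The deep process

Let $(\psi_{l\iota})$ be the Meyer wavelet basis for $4$-periodic functions on $\mathbb R^t$, where $l\ge0$ is the level. We normalise the wavelets to have supremum norm of order one.

An *architecture* $\mathfrak a$ specifies a depth $q$ and widths $d_i\le d$. For each component it also specifies a non-empty set of active arguments and a non-empty set $I_{ij}$ of wavelet indices of level at most $\log_2n$. Its size is $|\mathfrak a|=(q+1)\sum_{i,j}|I_{ij}|$. Given $\mathfrak a$, let

$$Z_{ij}=\sum_{(l,\iota)\in I_{ij}}\xi_{ijl\iota}\psi_{l\iota},\qquad \xi_{ijl\iota}\overset{\rm i.i.d.}\sim N(0,1),$$

and let $Z$ be the composition of these Gaussian layers.

Choose each architecture of size at most $n$ with probability $e^{-\lambda^2|\mathfrak a|}$. With the remaining probability set $Z=0$; we call this the *null draw*. The resulting law is denoted by $\Gamma$. It is well defined by Lemma A.1.

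### 3.2. Bands adapted to the linearisation

Let $N_j=\min(\lambda^j,N)$, and let $J$ be the first index with $N_J=N$. Set $N_{-1}=1$ and

$$|h|_j=\|h-P_{N_j}h\|_{H^k}.$$

Fix $\bar\theta\in B_M$ and write $\mathbb I=\mathbb I_{\bar\theta}$. By (2.3), $\langle\mathbb Ih,\mathbb Ih'\rangle$ is an inner product on $V$.

Start from $E_J=V$. For $j=J,\dots,1$, diagonalise the quadratic form $|h|_{j-1}^2$ on $E_j$ with respect to this inner product. Let $E_{j-1}$ be the span of the eigenvectors with eigenvalue at most $N_{j-1}^{2(k+\sigma)}$, and let $W_j$ be the span of the others. With $W_0=E_0$, we get an orthogonal decomposition

$$V=W_0\oplus\dots\oplus W_J.$$

Let $A_j$ be the projection onto $W_j$. The *spliced DGP at $\bar\theta$* is

$$\theta=\sum_{j=0}^JA_jPZ^{(j)},\qquad Z^{(0)},\dots,Z^{(J)}\overset{\rm i.i.d.}\sim\Gamma. \tag{3.3}$$

### 3.3. The linearisation point

Consider the functions $PZ\in B_M$ for which $Z$ has an architecture of size at most $\lambda N^T$ and coefficients bounded by $n$. Let $\mathcal N$ be a maximal $n^{-1}$-separated subset of these in $L^2$. We group its points by the ball-growing argument of [2, 18].

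**Lemma 3.1.** *For any $r>0$, a finite metric space $\mathcal N$ can be partitioned into clusters such that:*

1. *each cluster lies within distance $r\log_2|\mathcal N|$ of one of its points, called its centre;*
2. *every set of diameter at most $r$ meets at most $1+\log_2|\mathcal N|$ clusters.*

*Proof.* We work in rounds. At the start of a round all unclustered points are active. Pick an active point, and let $b_i$ be the number of active points within distance $ir$ of it. The first $i\ge0$ with $b_{i+1}\le2b_i$ satisfies $i\le\log_2|\mathcal N|$. Make the inner $b_i$ points a cluster and deactivate all $b_{i+1}$ points. Continue until no point is active.

A round clusters at least half of the remaining points, so there are at most $1+\log_2|\mathcal N|$ rounds. Clusters from the same round are more than $r$ apart. ∎

### 3.4. Construction of the prior

Apply the lemma in the $L^2$-distance with $r=\Lambda\rho$. For each cluster $Q$, let $\Pi_Q$ be the law of (3.3) at the centre of $Q$. Our prior is

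$$d\Pi(\theta)\ \propto\ \sum_Q w_Q(\theta)\,d\Pi_Q(\theta),\qquad w_Q(\theta)=\mathbf 1_{B_M}(\theta)\,e^{-\operatorname{dist}(\theta,Q)/\rho}. \tag{3.4}$$

Equivalently, pick a cluster uniformly, draw from its spliced DGP, accept with probability $w_Q(\theta)$, and start again on rejection. The acceptance probability is positive because of the null draw. The prior does not depend on the data, on $\eta$ or on $K$.

## 4. Contraction Rates

Call a structure *admissible* if $\min_i\alpha_i\le S$ and, for every $i$,

$$\alpha_i>\beta+t_i/2,\qquad \alpha_i\ge\beta t_i/T.$$

The first inequality has the same form as the requirement in [1]. The second follows from it when $t_i\le T$, and it permits layers of higher dimension if they are correspondingly smoother. In particular, it is redundant when $T=d$. Define

$$\varepsilon_n^\eta=\max_{0\le i\le q}n^{-\frac{\alpha_i}{2\alpha_i+t_i}},\qquad r_n^\eta=\max_{0\le i\le q}n^{-\frac{\alpha_i}{2\alpha_i+2\sigma+t_i}}.$$

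**Theorem 4.1.** *Assume Conditions 2.1 and 2.2, and let $\Pi$ be the prior (3.4). For every admissible $\eta$ and every $K>0$,*

$$\sup_{\theta^*\in\Theta(\eta,K)}E_{\theta^*}\Pi\big(\|\theta-\theta^*\|>(\log n)^{\sigma+3}\,r_n^\eta\mid D_n\big)\to0,$$

$$\sup_{\theta^*\in\Theta(\eta,K)}E_{\theta^*}\Pi\big(\|\mathcal G(\theta)-\mathcal G(\theta^*)\|>(\log n)^2\,\varepsilon_n^\eta\mid D_n\big)\to0.$$

The second assertion says that the prediction rate of [1] is retained. Lemma 2.3 gives the following consequence.

**Corollary 4.2.** *In Darcy's problem and in the Schrödinger problem, let $\beta>d/2+4+4T$. For every admissible $\eta$ and every $K$, the posterior contracts in $L^2$, uniformly over $\Theta(\eta,K)$, at the rate*

$$(\log n)^5\max_i n^{-\alpha_i/(2\alpha_i+4+t_i)}.$$

This is polynomially faster than the rate in [1, Corollary 4.3] for every admissible structure, however the prior in [1] is tuned. Indeed, for every layer $i$ the exponent obtained there is at most

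$$\frac{\alpha_i}{2\alpha_i+t_i}\cdot\frac{\alpha_i}{\alpha_i+2}=\frac{\alpha_i}{2\alpha_i+4+t_i+2t_i/\alpha_i}.$$

After rescaling, a generalised additive model with components of smoothness $\alpha$ has $\mathbf t=(1,d,1)$ and $\boldsymbol\alpha=(\alpha,d\alpha,\alpha)$, since its middle layer is linear. Taking $T=1$ and $\beta=d/2+33/4$ gives the upper bound stated in the introduction.

## 5. Optimality of the Rates

One of our lower bounds uses a particular geometry. Let $\Xi$ be a smooth, even, convex function that vanishes on $[-\frac12,\frac12]$ and has $\Xi(1)>1$. Put

$$u_0(x)=x_d^2+\sum_{l<d}\Xi(x_l)-1,\qquad \mathcal O=\{u_0<0\},\qquad g=(K_{\min}+1)\Delta u_0. \tag{5.1}$$

Then $\mathcal O$ is smooth and convex, $g>0$, and $\mathcal G(0)=u_0$ in Darcy's problem.

**Theorem 5.1.** *Let $\eta$ be admissible, let $K>0$, and let $0\le i\le q$. Consider any of the following situations.*

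- *(a) The Schrödinger problem on any domain, with $t_i\le\min(d_0,\dots,d_i)$.*
- *(b) Darcy's problem with any domain and source, with $0<i<q$, $t_0=d$, $t_q\ge2$ and $t_i<\min(d_0,\dots,d_q)$.*
- *(c) Darcy's problem with the domain and source (5.1), with $t_i\le\min(d-1,d_0,\dots,d_i)$.*

*Then for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta(\eta,K)}P_\theta\big(\|\hat\theta-\theta\|\ge c\,n^{-\alpha_i/(2\alpha_i+4+t_i)}\big)\ge\frac12.$$

*In case (b) the supremum may be restricted to functions supported in any given ball in $\mathcal O$. In cases (a) and (c) it may be restricted to functions of $x_1,\dots,x_{t_i}$.*

A posterior contraction rate yields an estimator with the same rate [9, Theorem 8.7]. Thus Corollary 4.2 is minimax optimal up to logarithms whenever a layer attaining the maximum satisfies (a), (b) or (c). The model case for (b) is $\theta=\chi\cdot F(\phi)$, with $\chi$ and $\phi$ unknown and very smooth, and $F$ a function of fewer than $d$ variables.

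**Remark 5.2 (Prediction and stability do not suffice).** Suppose that Theorem 5.1 applies to layers $i$ and $l$, that layer $i$ determines $r_n^\eta$, and that $\alpha_l<\alpha_i$.

By Condition 2.2, the hypotheses constructed in Appendix A.2 for layer $i$ are separated by a multiple of $R^{-\alpha_i-2}$ in prediction norm. No prediction exponent can therefore exceed $(\alpha_i+2)/(2\alpha_i+4+t_i)$. The hypotheses for layer $l$ show that no stability exponent valid on the class can exceed $\alpha_l/(\alpha_l+2)$.

The product of these two numbers is strictly smaller than $\alpha_i/(2\alpha_i+4+t_i)$. Improving the prediction rate in [1] would therefore not suffice to obtain Corollary 4.2.

## 6. Further Discussion

### 6.1. The prior

Like the priors of [1, 7], ours is a theoretical construction, and we make no claim about the cost of sampling from its posterior. It depends on the forward map, and its draws are linear combinations of filtered DGPs rather than single compositions. We do not know whether the prior of [1] itself attains $r_n^\eta$.

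### 6.2. Smoothness and geometry

The general theorems of [1] allow $\beta$ to be independent of $d$, and their informal theorem assumes $\alpha>d/2+2$. We need (3.1), mainly to linearise the likelihood. We claim no improvement for rougher structures.

In Darcy's problem, the hardest parameters are those that oscillate across the streamlines of $\nabla u$. There are only $d-1$ such directions, and we do not claim optimality when the dominant layer has $t_i=d$. For local minimax rates over Hölder balls, see the work of Reiß and Wang described in [15, Section 1.1]. Outside case (b), faster rates may be possible for particular domains and sources.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

Throughout this proof $n$ is large, and $\lesssim$ hides a factor at most $(\log\log n)^C$. All bounds are uniform in $\theta^*\in\Theta(\eta,K)$ and in the linearisation point. We drop the superscript $\eta$, and note that $J+1\le\lambda$. Put

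$$\kappa=\max_i\frac{2\sigma+t_i}{\alpha_i},\qquad b=\frac{2\sigma}\kappa,\qquad \theta^\circ=P\theta^*,$$

so that $r_n=n^{-1/(2+\kappa)}$. Admissibility gives $\kappa\le(2\sigma+T)/\beta$. By (3.1), it follows that $\kappa<2/3$ and

$$k<b<S,\qquad \alpha_i-b\ge t_i/\kappa>t_i/2+1. \tag{A.1}$$

We first estimate the prior mass in each band. We then analyse the clusters close to $\theta^\circ$, and finally show that the remaining posterior mass is negligible.

#### A.1.1. Entropy and small ball probabilities

We use square-root summability, as in [23], in place of tests.

**Lemma A.1.** *The non-null draws of $\Gamma$ can be partitioned into countably many cells $\mathcal Z$, each of diameter at most $n^{-3}$ in supremum norm, such that*

$$\sum_{\mathcal Z}\Gamma(\mathcal Z)^{1/2}\le e^{-\lambda^2/3}.$$

*In particular, non-null draws have total probability at most $e^{-2\lambda^2/3}$. Moreover, $\log|\mathcal N|\lesssim\lambda^2N^T$.*

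*Proof.* There are at most $n^{Cs}$ architectures of size $s$, where $C$ depends only on $d$ and the wavelets. Fix one of them, and suppose that its coefficients are bounded by $x\ge1$.

We have $\sum_\iota|\psi_{l\iota}|\le C$ and $\sum_\iota|\nabla\psi_{l\iota}|\le C2^l$. Hence each layer is $Cxn$-Lipschitz, and the map from coefficients to $Z$ is $(Cxn)^{q+1}$-Lipschitz for the supremum norms. There are $s/(q+1)$ coefficients, so $(xn)^{Cs}$ cells suffice. Taking $x=n$ and $s\le\lambda N^T$ gives the bound on $|\mathcal N|$.

Now split the coefficient space into the shells $x-1\le\max|\xi|<x$, for $x\in\mathbb N$. Such a shell has probability at most $2se^{-(x-1)^2/2}$. Since $s\le n$, the sum in the lemma is at most

$$\sum_{s\le n}n^{Cs}e^{-s\lambda^2/2}\sum_{x\ge1}(xn)^{Cs}\sqrt{2s}\,e^{-(x-1)^2/4}\le\sum_{s\ge1}n^{C's}e^{-s\lambda^2/2}\le e^{-\lambda^2/3}.\qquad∎$$

**Lemma A.2.** *Let $1\le m\le\sqrt n$. There are an architecture of size $\lesssim m$ and a set of coefficient vectors, with entries $\lesssim1$ in modulus, on which*

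$$\|Z-\theta^*\|_{\mathcal C^b}\lesssim m^{-1/\kappa},\qquad \|Z-\theta^*\|_\infty\lesssim m^{-\min_i\alpha_i/t_i}.$$

*This set of draws has $\Gamma$-probability at least $e^{-x}$, with $x\lesssim\lambda^2m$.*

*Proof.* We use the approximation scheme of Birman and Solomjak [3]. Extend a component with parameters $(\alpha,t)$ to a periodic function $F=\sum c_{l\iota}\psi_{l\iota}$ of comparable $H^\alpha$-norm. The wavelet characterisations of these spaces [12, Section 4.3] give

$$\sum_\iota c_{l\iota}^2\lesssim2^{-2l(\alpha-t/2)},\qquad \|F\|_{\mathcal C^s}\simeq\sup_{l,\iota}2^{ls}|c_{l\iota}|\quad(s>0).$$

Let $l_0$ be the largest integer with $2^{l_0t}\le m$. Keep all terms of level at most $l_0$. At each level $l>l_0$, keep the $\lfloor m2^{l_0-l}\rfloor$ largest terms. This keeps $O(m)$ terms, all with $2^l\le m^2\le n$. A discarded coefficient of level $l$ satisfies

$$|c_{l\iota}|\lesssim2^{-l(\alpha-t/2)}(m2^{l_0-l})^{-1/2}\lesssim2^{-l_0\alpha}\,2^{-(l-l_0)(\alpha-t/2-1/2)}.$$

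By (A.1), the error is $\lesssim m^{-(\alpha-b)/t}\le m^{-1/\kappa}$ in $\mathcal C^b$, and $\lesssim m^{-\alpha/t}$ in supremum norm.

Choose a non-integer $a$ with $b+1<a<\min_i(\alpha_i-t_i/2)$. Perturb each kept coefficient by at most $n^{-C}$, with $C$ large depending on $\eta$. The error bounds persist, and the components stay bounded in $\mathcal C^a$. Each Gaussian coefficient falls in its prescribed interval with probability at least $n^{-C-1}$. Together with the probability of the architecture, this gives the stated prior mass.

It remains to pass to compositions. Compositions of maps bounded in $\mathcal C^a$ are bounded in $\mathcal C^a$. For such a map $G$, the linear operator $F\mapsto F\circ G$ is bounded on $\mathcal C^b$, by the chain rule and interpolation. Since $\mathcal C^b$ is an algebra and $a>b+1$, the identity

$$F\circ G-\tilde F\circ\tilde G=(F-\tilde F)\circ\tilde G+(G-\tilde G)\cdot\int_0^1\nabla F\big(\tilde G+s(G-\tilde G)\big)\,ds$$

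shows that composition is Lipschitz on bounded subsets of $\mathcal C^a$, both for the $\mathcal C^b$-norm and for the supremum norm. Induction over the layers completes the proof. ∎

#### A.1.2. Properties of the bands

**Lemma A.3.** *For $0\le j\le J$,*

$$\|h\|\lesssim N_j^\sigma\|\mathbb Ih\|\qquad(h\in E_j), \tag{A.2}$$

$$\|\mathbb IA_jPh\|\lesssim\min\big\{\|h\|,\ N_{j-1}^{-b-\sigma}\|h\|_{\mathcal C^b}\big\}\qquad(h\in\mathcal C^b). \tag{A.3}$$

*Proof.* For $h\in V$ we have $\|h\|_{H^k}\le N_j^k\|h\|+|h|_j$. Insert (2.3) and apply Young's inequality. Since $k/\zeta=k+\sigma$, this gives

$$\|h\|_{H^k}\lesssim N_j^{k+\sigma}\|\mathbb Ih\|+|h|_j. \tag{A.4}$$

On $E_j$ the second term is at most the first, by construction. Inserting the resulting bound into (2.3) proves (A.2), because $(k+\sigma)(1-\zeta)=\sigma$.

By orthogonality, $\|\mathbb IA_jPh\|\le\|\mathbb IPh\|\lesssim\|h\|$. This proves the first bound in (A.3), and also the second when $j=0$.

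Let $j\ge1$, $h\in E_j$ and $w=A_jh$. The spaces $E_{j-1}$ and $W_j$ are orthogonal for both quadratic forms used to define them. Hence

$$N_{j-1}^{k+\sigma}\|\mathbb Iw\|\le|w|_{j-1}\le|h|_{j-1}\le\|h\|_{H^k}. \tag{A.5}$$

By (A.4) at index $j-1$, we get $\|w\|_{H^k}\lesssim\|h\|_{H^k}$. So each projection $E_j\to E_{j-1}$ has $H^k$-operator norm at most some $C_1\lesssim1$.

The space $V_{N_l}$ is the null space of $|\cdot|_l$, so downward induction gives $V_{N_l}\subset E_l$. Given $h\in\mathcal C^b$, put $h_l=(P_{N_l}-P_{N_{l-1}})h\in E_l$ for $1\le l\le J$. Since $A_j$ vanishes on $E_{j-1}$, we have $A_jPh=\sum_{l\ge j}A_jh_l$.

Project $h_l$ from $E_l$ down to $E_j$, and then apply (A.5) and (2.2). This yields

$$\|\mathbb IA_jPh\|\le N_{j-1}^{-k-\sigma}\sum_{l=j}^JC_1^{\,l-j}\|h_l\|_{H^k}\lesssim N_{j-1}^{-b-\sigma}\|h\|_{\mathcal C^b}\sum_{l\ge j}(C_1\lambda^{k-b})^{l-j}.$$

The last sum is at most $2$ for large $n$, because $b>k$. ∎

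For $\theta\in V$ define

$$e=\mathbb I(\theta-\theta^\circ),\qquad e_j=\mathbb IA_j(\theta-\theta^\circ).$$

The $e_j$ are orthogonal in $L^2$ and sum to $e$. Under the law (3.3) they are independent, and $e_j=\mathbb IA_jP(Z^{(j)}-\theta^*)$.

**Lemma A.4.** *There are numbers $\Lambda_j>0$ such that*

$$\Gamma\big(n\|e_j\|^2\le\Lambda_j\big)\ge\tfrac12e^{-\Lambda_j},\qquad \Lambda_j\lesssim\lambda^2\min\{n\varepsilon_n^2,\ nr_n^2N_{j-1}^{-2\sigma}\}.$$

*In particular, $\sum_j\Lambda_j\lesssim\Lambda/\lambda$.*

*Proof.* It suffices to find a value for each of the two bounds and take the smaller one. For the first, apply Lemma A.2 with $m=n\varepsilon_n^2\le N^T\le\sqrt n$, together with the first bound in (A.3).

For the second, put $m=nr_n^2N_{j-1}^{-2\sigma}\le n^{1/4}$. The definitions of $b$ and $r_n$ give

$$nN_{j-1}^{-2b-2\sigma}=m^{1+2/\kappa}.$$

If $m\ge1$, then Lemma A.2 and (A.3) give $n\|e_j\|^2\lesssim m$ with the required probability. If $m<1$, then the null draw has $n\|e_j\|^2\lesssim m^{1+2/\kappa}\le m$, and its probability is at least $1/2$.

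Finally, $\sum_j\Lambda_j\lesssim\lambda^3N^T=\Lambda/\lambda$. ∎

#### A.1.3. Local expansion of the likelihood

The function $\theta^*$ is bounded in $\mathcal C^{\beta'}$ for some $\beta'\in(\beta,S)$. By (2.1), (2.2) and a dyadic decomposition,

$$\|\theta^*-\theta^\circ\|\lesssim N^{-\beta'},\qquad \|\theta^*-\theta^\circ\|_{C^j}\lesssim N^{j+d/2-\beta'}\quad(j\le3).$$

Let $U=\{\theta\in V:\|\theta-\theta^\circ\|\le\rho\}$. By (3.1) we have $N^{3+d/2}\rho\to0$, so $U\cup\{\theta^*\}\subset B_M$.

Lemma A.2 with $m=N^T$ gives a draw $Z$ with $\|PZ-\theta^\circ\|\lesssim N^{-\beta}$. Hence $PZ$ is one of the functions used to define $\mathcal N$, and some cluster $Q_0$ has $\operatorname{dist}(\theta^\circ,Q_0)\le\rho$.

Call a cluster $Q$ *near* if $\operatorname{dist}(\theta^\circ,Q)\le\Lambda\rho/2$. By Lemmas 3.1 and A.1 there are at most $\Lambda\le n$ near clusters, and their centres are within $\Lambda^2\rho$ of $\theta^\circ$.

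Fix a near cluster $Q$, and let $\mathbb I$ be the linearisation at its centre. Put $v=\mathcal G(\theta)-\mathcal G(\theta^*)$. For $\theta\in U$, Condition 2.1 and (2.1) give

$$\|v-e\|\lesssim N^{d/2}\Lambda^2\rho^2+N^{-\beta'},\qquad \|v\|_\infty+\|e\|_\infty\lesssim N^{d/2}\rho.$$

Up to a power of $\lambda$, the quantity $N^{d/2}\Lambda^2\rho^2$ equals $N^{d/2+2\sigma+4T-2\beta}$. So by (3.1) there is a fixed $c\in(0,1)$ such that

$$\|v-e\|\le N^{-\beta-c},\qquad \|v\|_\infty+\|e\|_\infty\le N^{-3T}\qquad(\theta\in U). \tag{A.6}$$

Define

$$U_*=\{\theta\in V\cap B_M:\|v\|\le\delta\},\qquad U_Q=\{\theta\in V:\|e\|\le2\delta\}.$$

Condition 2.2, together with $\|h\|_{H^k}\le N^k\|h\|$ on $V$, shows that $U_*\subset U$. Using (A.2) and (A.6), we obtain

$$U_*\subset U_Q\subset U. \tag{A.7}$$

We now compare $\ell=\ell_n(\theta)-\ell_n(\theta^*)$ with

$$\tilde\ell(e)=\sum_i\epsilon_ie(X_i)-\frac n2\|e\|^2=\sum_j\tilde\ell(e_j).$$

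For fixed $\theta\in U_Q$,

$$\ell-\tilde\ell=\sum_i\epsilon_i(v-e)(X_i)-\frac12\sum_i\big(v(X_i)^2-\|v\|^2\big)-\frac n2\big(\|v\|^2-\|e\|^2\big).$$

The last term is $O(n\delta N^{-\beta-c})=O(\lambda^2N^{-c})$. The first sum has variance at most $N^{-T-2c}$ and Bernstein scale at most $N^{-3T}$. The second has variance $O(\Lambda N^{-6T})$ and summands bounded by $N^{-6T}$. Bernstein's inequality therefore gives

$$P_{\theta^*}(|\ell-\tilde\ell|>1)\le\exp(-N^{T+c}).$$

For any function $h$ of sufficiently small supremum norm, and for $|s|\le2$,

$$E\exp\Big(s\sum_i\epsilon_ih(X_i)\Big)=\Big(\int e^{s^2h^2/2}d\mu\Big)^n\le\exp\big(0.6\,s^2n\|h\|^2\big). \tag{A.8}$$

Also $E\exp(2\ell)=(\int\exp(v^2)\,d\mu)^n$. Thus $\exp\ell$ and $\exp\tilde\ell$ both have second moment at most $\exp(18\Lambda)$ on $U_Q$. By Fubini's theorem and the Cauchy–Schwarz and Markov inequalities, with probability at least $1-\exp(-\Lambda)$,

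$$\int_{U_Q}\mathbf 1\{|\ell-\tilde\ell|>1\}\,(\exp\ell+\exp\tilde\ell)\,d\Pi_Q\le\exp(-2\Lambda). \tag{A.9}$$

#### A.1.4. Contraction in each band

We work on the event $\Omega=\{\sum_i|\epsilon_i|\le n\}$, whose probability tends to one. For a near cluster $Q$, put

$$\mathcal U_j=\{\|e_j\|\le2\delta\},\qquad \mathcal F_j=\{n\|e_j\|^2\le20\Lambda_j\},\qquad \mathcal F_Q=\bigcap_j\mathcal F_j.$$

Then $\mathcal F_j\subset\mathcal U_j$ and $\mathcal F_Q\subset U_Q\subset\bigcap_j\mathcal U_j$. On $\mathcal U_j$ we have $\|e_j\|_\infty\lesssim N^{d/2+\sigma}\delta\to0$, so (A.8) applies.

*Lower bound.* Let $\bar e$ be the $\Gamma$-average of $e_j$ over $\{n\|e_j\|^2\le\Lambda_j\}$. By (A.8), we have $\sum_i\epsilon_i\bar e(X_i)\ge-\Lambda_j-3\lambda$ except with probability $n^{-3}$. Jensen's inequality and Lemma A.4 then give

$$\int_{\mathcal F_j}\exp\tilde\ell(e_j)\,d\Gamma\ge\tfrac12n^{-3}\exp(-5\Lambda_j/2). \tag{A.10}$$

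*Upper bound.* By (2.1), (A.2) and (A.3), we have $\|A_jPh\|_\infty\lesssim N^{d/2+\sigma}\|h\|$, and $N^{d/2+\sigma}\le\sqrt n$. So on $\Omega$, the function $\tilde\ell(e_j)$ varies by at most one over the intersection of $\mathcal U_j$ with a cell from Lemma A.1.

Choose a deterministic representative in each non-empty intersection of a cell with $\mathcal U_j\setminus\mathcal F_j$. At that point (A.8) gives

$$E\exp(\tilde\ell(e_j)/2)\le\exp(-n\|e_j\|^2/10)\le\exp(-2\Lambda_j).$$

By subadditivity of the square root and Lemma A.1,

$$E\,\mathbf 1_\Omega\Big(\int_{(\mathcal U_j\setminus\mathcal F_j)\cap\{\text{non-null}\}}\exp\tilde\ell(e_j)\,d\Gamma\Big)^{1/2}\le2\exp(-\lambda^2/3-2\Lambda_j).$$

Except with probability $n^{-3}$, this integral is therefore at most $4n^6\exp(-2\lambda^2/3-4\Lambda_j)$.

If the null draw belongs to $\mathcal U_j\setminus\mathcal F_j$, it contributes at most $n^6\exp(-4\Lambda_j)$, again except with probability $n^{-3}$. In that case all the prior mass in Lemma A.4 comes from non-null draws. Hence $\frac12\exp(-\Lambda_j)\le\exp(-2\lambda^2/3)$, and so $\Lambda_j\ge\lambda^2/2$.

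In either case, comparison with (A.10) gives

$$\int_{\mathcal U_j\setminus\mathcal F_j}\exp\tilde\ell(e_j)\,d\Gamma\le\exp(-\lambda^2/2)\int_{\mathcal F_j}\exp\tilde\ell(e_j)\,d\Gamma. \tag{A.11}$$

*Combining the bands.* There are at most $n$ near clusters and at most $\lambda$ bands. With probability tending to one, (A.9)–(A.11) hold for all of them.

Let $\tilde I_Q=\int_{\mathcal F_Q}\exp\tilde\ell\,d\Pi_Q$. This integral factorises over the bands. By (A.10), (A.11) and Lemma A.4,

$$\tilde I_Q\ge\exp(-\Lambda/\sqrt\lambda),\qquad \int_{U_Q\setminus\mathcal F_Q}\exp\tilde\ell\,d\Pi_Q\le2\lambda\exp(-\lambda^2/2)\,\tilde I_Q.$$

The error in (A.9) is $o(\tilde I_Q)$. Consequently

$$\int_{\mathcal F_Q}\exp\ell\,d\Pi_Q\ge\tilde I_Q/3,\qquad \int_{U_Q\setminus\mathcal F_Q}\exp\ell\,d\Pi_Q=o(\tilde I_Q).$$

Write $I_Q(A)=\int_Aw_Q\exp\ell\,d\Pi_Q$. On $U$, the function $\log w_Q$ varies by at most $2$, and $\log w_{Q_0}\ge-2$. Thus, uniformly over near clusters,

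$$I_Q(U_Q\setminus\mathcal F_Q)=o\big(I_Q(V)\big),\qquad I_{Q_0}(V)\ge\exp(-2\Lambda/\sqrt\lambda). \tag{A.12}$$

#### A.1.5. Conclusion

The posterior probability of a set $A$ is $\sum_QI_Q(A)/\sum_QI_Q(V)$. We first discard the complement of $U_*$.

On $B_M$ we have $\|v\|_\infty\lesssim1$. Hence, for $\theta\in(V\cap B_M)\setminus U_*$,

$$E\exp(\ell/2)=\Big(\int\exp(-v^2/8)\,d\mu\Big)^n\le\exp(-c_n\Lambda),\qquad\text{where }1/c_n\lesssim1.$$

For each cluster, partition the draws (3.3) into products of cells, counting the null draw as a cell. The square roots of their probabilities sum to at most $(1+e^{-\lambda^2/3})^{J+1}\le2$. On $\Omega$, the function $\ell$ varies by at most one over the part of each product cell lying in $B_M$. Arguing as before,

$$E\,\mathbf 1_\Omega\Big(\sum_QI_Q(V\setminus U_*)\Big)^{1/2}\le4|\mathcal N|\exp(-c_n\Lambda).$$

Next, if $Q$ is not near, then $w_Q\le\exp(1-\Lambda/2)$ on $U_*\subset U$. Since $E\exp\ell=1$,

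$$E\sum_{Q\text{ not near}}I_Q(U_*)\le|\mathcal N|\exp(1-\Lambda/2).$$

We have $\log|\mathcal N|\lesssim\Lambda/\lambda^2$. By Markov's inequality, both sums are negligible compared with the lower bound in (A.12). Using also (A.7) and the first part of (A.12), we conclude that the posterior probability of $\bigcup_{Q\text{ near}}\mathcal F_Q$ tends to one in probability, uniformly in $\theta^*$.

Let $\theta\in\mathcal F_Q$ for a near cluster $Q$. By (A.2), Lemma A.4 and $N_j\le\lambda N_{j-1}$,

$$\|\theta-\theta^\circ\|\lesssim\sum_jN_j^\sigma\sqrt{\Lambda_j/n}\lesssim\lambda^{\sigma+2}r_n,\qquad \|e\|^2\le\frac{20}n\sum_j\Lambda_j\lesssim\lambda^3\varepsilon_n^2.$$

Finally, $\|\theta^*-\theta^\circ\|$ and $\|v-e\|$ are at most $N^{-\beta}\le n^{-1/2}$. Both assertions of the theorem follow. ∎

### A.2. Proof of Theorem 5.1

From here on, $\lesssim$ hides constants only. Write $\alpha=\alpha_i$, $t=t_i$, $u_0=\mathcal G(0)$ and $R=n^{1/(2\alpha+4+t)}$.

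Fix a non-zero $\Psi\in C_c^\infty(\mathbb R^t)$. Choose $\simeq R^t$ points $y_\iota$ such that the functions $\Psi(R(\cdot-y_\iota))$ have disjoint supports in a fixed small cube. For a binary vector $z$ and a small constant $c_0$, put

$$\Phi_z=c_0R^{-\alpha-2}\sum_\iota z_\iota\Psi(R(\cdot-y_\iota)),\qquad F_z=\partial_1^2\Phi_z,\qquad \theta_z=\chi\cdot(F_z\circ\phi).$$

Then $\|F_z\|_{H^\alpha}\lesssim c_0$ and $\|\Phi_z\|_\infty\lesssim c_0R^{-\alpha-2}$. The smooth maps $\chi$ and $\phi=(\phi_1,\dots,\phi_t)$ are chosen as follows.

*Cases (a) and (c).* Let $\chi$ be a small positive constant, and let $\phi$ be a small multiple of $(x_1,\dots,x_t)$. Layer $i$ applies $F_z$, and every other layer passes on small multiples of the required coordinates. In case (a) centre the cube at the image of an interior point of $\mathcal O$. In case (c) centre it at zero, and take it so small that $|x_l|<1/2$ for $l\le t$ on the support of $\theta_z$. On that support $\partial_lu_0=0$ for $l\le t$.

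*Case (b).* Since $\Delta u_0>0$, every ball in $\mathcal O$ contains a point $x_0$ with $\nabla u_0(x_0)\ne0$. The flow-box theorem gives $t\le d-1$ smooth functions $\phi_l$ near $x_0$, with independent gradients, such that $\nabla u_0\cdot\nabla\phi_l=0$. Let $\chi$ be a cutoff supported in this neighbourhood with $\chi(x_0)>0$. Extend $\phi$ smoothly from a neighbourhood of $\operatorname{supp}\chi$, and centre the cube at $\phi(x_0)$. The first layer computes $(\phi,\chi)$, layer $i$ applies $F_z$ and passes on $\chi$, and the last layer multiplies. The other layers pass on coordinates. Small constant factors in each layer, absorbed into $\phi$ and $\chi$, enforce the norm and range constraints.

In every case $\theta_z\in\Theta(\eta,K)$ for small $c_0$, and the $\theta_z$ are bounded in $C^3$. Since $\phi$ is a submersion, a change of variables gives $\|\theta_z-\theta_{z'}\|\gtrsim\|F_z-F_{z'}\|_{L^2(\mathbb R^t)}$.

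The function $\mathbb I_0\theta_z$ vanishes on $\partial\mathcal O$. By Appendix B, it satisfies

$$(\tfrac12\Delta-1)\mathbb I_0\theta_z=u_0\chi\,F_z(\phi)$$

in the Schrödinger problem, and

$$(K_{\min}+1)\Delta\mathbb I_0\theta_z=-\nabla\cdot(\theta_z\nabla u_0)=-F_z(\phi)\,\nabla\cdot(\chi\nabla u_0)$$

in Darcy's problem. The last equality holds because $\nabla u_0\cdot\nabla\phi_l=0$ on the support of $\theta_z$. In both problems the right-hand side has the form $aF_z(\phi)$, for a fixed smooth function $a$ supported in $\operatorname{supp}\chi$.

Choose a smooth vector field $\mathsf Y$ near $\operatorname{supp}\chi$ with $\mathsf Y\phi_1=1$ and $\mathsf Y\phi_l=0$ for $l>1$. Then $F_z(\phi)=\mathsf Y^2(\Phi_z\circ\phi)$ there. For $\varphi\in H^2\cap H_0^1$, integrate by parts twice. The first boundary term vanishes, and the trace theorem bounds the second. This gives

$$\Big|\int_{\mathcal O}aF_z(\phi)\,\varphi\Big|\lesssim\|\Phi_z\|_\infty\|\varphi\|_{H^2}.$$

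By duality and $H^2$-regularity, $\|\mathbb I_0\theta_z\|\lesssim c_0R^{-\alpha-2}$. The remainder in Condition 2.1 is $O(c_0^2R^{-2\alpha})$, which is smaller. Therefore

$$\mathrm{KL}(P_{\theta_z},P_0)=\frac n2\|\mathcal G(\theta_z)-\mathcal G(0)\|^2\lesssim c_0^2R^t.$$

The Varshamov–Gilbert bound gives at least $\exp(c_1R^t)$ vectors $z$, including zero, whose pairwise Hamming distances are $\gtrsim R^t$. Here $c_1$ does not depend on $c_0$. The corresponding parameters are separated by a multiple of $c_0R^{-\alpha}$ in $L^2$.

For small $c_0$, the divergences are at most one tenth of the logarithm of the number of hypotheses. Fano's inequality [22, Chapter 2] then shows that every test has maximal error probability at least $1/2$ for large $n$. This proves the theorem. ∎

## Appendix B. PDE Results

We prove Lemma 2.3. Let $\theta,\theta',\bar\theta\in B_M$ have coefficients $f,f',\bar f$ and solutions $u,u',\bar u$. Put

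$$h=\theta-\theta',\qquad \tau=\|\theta-\bar\theta\|_\infty+\|\theta'-\bar\theta\|_\infty.$$

Constants may depend on $M$. We have $|f-f'|\simeq|h|$, $\|f-f'\|_{H^2}\lesssim\|h\|_{H^2}$, and

$$|f-f'-e^{\bar\theta}h|\lesssim\tau|h|. \tag{B.1}$$

By the Schauder estimates [11, Chapter 6], the solutions are bounded in $C^3$.

### B.1. Darcy's problem

For a vector field $F$, let $\mathcal S_fF$ be the solution of $\nabla\cdot(f\nabla v)=\nabla\cdot F$ with zero boundary values. The $L^p$-theory for divergence form equations [10, Chapter 7] gives

$$\|\mathcal S_fF\|_{W^{1,p}}\lesssim\|F\|_{L^p},\qquad1<p<\infty.$$

Subtracting the equations for $u$ and $u'$ gives

$$u'-u=\mathcal S_{f'}\big((f-f')\nabla u\big). \tag{B.2}$$

Taking $p=2$ and $p>d$ proves the two Lipschitz bounds in Condition 2.1.

Define $\mathbb I_{\bar\theta}h=-\mathcal S_{\bar f}(e^{\bar\theta}h\nabla\bar u)$. We pass from (B.2) to $-\mathbb I_{\bar\theta}h$ by three replacements, each costing $O(\tau\|h\|)$ in $L^2$.

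1. Replace $\mathcal S_{f'}$ by $\mathcal S_{\bar f}$, using $(\mathcal S_{f'}-\mathcal S_{\bar f})F=\mathcal S_{f'}\big((\bar f-f')\nabla\mathcal S_{\bar f}F\big)$.
2. Replace $f-f'$ by $e^{\bar\theta}h$, using (B.1).
3. Replace $\nabla u$ by $\nabla\bar u$. For this, choose $1<p<2$ with $W^{1,p}\subset L^2$. Hölder's inequality and (B.2) give
$$\big\|\mathcal S_{\bar f}\big(e^{\bar\theta}h\nabla(u-\bar u)\big)\big\|\lesssim\|h\|\,\|\nabla(u-\bar u)\|_{L^{2p/(2-p)}}\lesssim\tau\|h\|.$$

This proves Condition 2.1.

For stability we use an energy identity in the spirit of [4, 19], together with duality as in [15], and we keep the boundary terms. Put $v=u'-u$, $w=(f-f')/f$ and $X=f\nabla u$. Then

$$\nabla\cdot X=g,\qquad \nabla\cdot(f'\nabla v)=\nabla\cdot(wX).$$

Let $\nu$ be the outward normal. Hopf's lemma gives $X\cdot\nu>0$ on $\partial\mathcal O$. The lower bound is uniform over $B_M$, since $B_M$ is precompact in $C^2$ and $\theta\mapsto u$ is continuous from $C^2$ to $C^1$.

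Multiply the equation for $v$ by $w$ and integrate by parts on each side. This gives

$$\frac12\int_{\mathcal O}gw^2+\frac12\int_{\partial\mathcal O}w^2X\cdot\nu=\int_{\mathcal O}v\,\nabla\cdot(f'\nabla w)+\int_{\partial\mathcal O}f'w\,\partial_\nu v.$$

By Young's inequality, the boundary values of $w$ on the right are absorbed by the left side. Hence

$$\|w\|^2\lesssim\|v\|\,\|w\|_{H^2}+\|\nabla v\|_{L^2(\partial\mathcal O)}^2.$$

The multiplicative trace inequality, interpolation and $H^3$-regularity [11, Theorem 8.13] give

$$\|\nabla v\|_{L^2(\partial\mathcal O)}^2\lesssim\|v\|_{H^1}\|v\|_{H^2}\lesssim\|v\|\,\|v\|_{H^3}\lesssim\|v\|\,\|w\|_{H^2}.$$

Therefore $\|h\|^2\lesssim\|v\|\,\|h\|_{H^2}$, which is Condition 2.2 with $k=2$ and $\zeta=1/2$.

### B.2. The Schrödinger problem

Let $\mathcal R_f$ be the inverse of $\frac12\Delta-f$ with zero boundary values. It is bounded on $L^2$ and on $L^\infty$, and

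$$v:=u-u'=\mathcal R_{f'}\big((f-f')u\big).$$

This gives the Lipschitz bounds. Define $\mathbb I_{\bar\theta}h=\mathcal R_{\bar f}(e^{\bar\theta}h\bar u)$. The remainder bound follows from (B.1), the estimate $\|u-\bar u\|_\infty\lesssim\tau$, and the resolvent identity $\mathcal R_{f'}-\mathcal R_{\bar f}=\mathcal R_{f'}(f'-\bar f)\mathcal R_{\bar f}$.

Comparison with the solution for the constant potential $e^M$ shows that $u$ is uniformly bounded away from zero. Since $(f-f')u=(\frac12\Delta-f')v$, we get $\|h\|\lesssim\|v\|_{H^2}$. Elliptic regularity gives $\|v\|_{H^4}\lesssim\|h\|_{H^2}$. By interpolation,

$$\|h\|^2\lesssim\|v\|\,\|v\|_{H^4}\lesssim\|v\|\,\|h\|_{H^2}.$$

This completes the proof of Lemma 2.3. ∎
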